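# John's Theorem with a Nearly Linear Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls are needed to approximate a convex body $K \subset \mathbb{R}^d$ by an ellipsoid. By John's theorem, there is an ellipsoid $E \subseteq K$ such that a translate of $dE$ contains $K$. The classical deterministic oracle algorithm makes polynomially many calls and achieves only a factor of about $d^{3/2}$. We show that the factor $(1+\varepsilon)d$ can be achieved deterministically with $O(\varepsilon^{-3} d\log^3(d/\varepsilon))$ calls to an exact linear optimization oracle. The same holds for a separation oracle, with $O(d\log(R/r))$ further calls, if $K$ lies in a known ball of radius $R$ and contains a ball of radius $r$. For fixed $\varepsilon$, these bounds are optimal up to polylogarithmic factors. For a membership oracle with known inner and outer balls, we obtain a randomized algorithm with a nearly quadratic number of calls, which is also nearly optimal.

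All bounds concern oracle calls only: the computation between calls is unrestricted. The proof rests on a sampling lemma for adaptively chosen distributions of linear inequalities.

## 1. Introduction

Many algorithms for a convex body begin by finding coordinates in which the body is roughly round. Often the body has no explicit description, and each piece of information about it is expensive. For example:

- if $K$ is the convex hull of the solutions of a combinatorial problem, finding an extreme point means solving an instance of that problem.
- if $K$ is a sublevel set of a convex function, finding a valid inequality means computing a subgradient.
- if $K$ is the set of inputs that pass a test, each experiment reveals one bit.

John's theorem describes the best roundness that can be guaranteed. Paes Leme and Schneider (2020) use John's ellipsoid to decide where to query a costly zero order oracle. They also prove an analogue for simplices that can be computed from an optimization oracle. We ask what the ellipsoid itself costs.

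**Oracle model** Let $d \ge 2$, let $B$ be the Euclidean unit ball, and let $K \subset \mathbb{R}^d$ be a convex body, that is, a compact convex set with nonempty interior.

- An *optimization oracle* takes a vector $w$ and returns a point of $\operatorname{argmax}_{x\in X}\langle w,x\rangle$. Here $X$ is a compact set, possibly non-convex, whose convex hull is $K$.
- A *separation oracle* takes a point $x$. It either asserts that $x\in K$, or returns a nonconstant affine function $f$ with $f \ge 0$ on $K$ and $f(x)\le 0$.
- A *membership oracle* says whether $x \in K$.

Queries and answers are real vectors. We count calls and place no limit on other computation.

**Rounding task** An ellipsoid $E$ is a *$\rho$-rounding* of $K$ if $E\subseteq K$ and a translate of $\rho E$ contains $K$. In that case, dilating $E$ by $2\rho$ about its own center also covers $K$. Every body has a $d$-rounding (John, 1948), and a simplex has no better one (Fejes Tóth, 1964).

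**Main Results and Techniques** The usual approach keeps an ellipsoid containing $K$, shrinks it by a factor of about $d$, and tests the endpoints of the shrunken axes. If all of them lie in $K$, then $K$ contains a cross-polytope. Passing to its inscribed ellipsoid loses another factor $\sqrt d$. This is why the algorithm of Grötschel, Lovász and Schrijver (1988) has ratio $(d+1)\sqrt d$. We remove this loss while making barely more than $d$ calls.

**Theorem 1** *For every $\varepsilon\in(0,1]$, there is a deterministic algorithm that finds a $(1+\varepsilon)d$-rounding of $K$ with $O(\varepsilon^{-3}d\log^3(d/\varepsilon))$ calls to an optimization oracle. The ellipsoid lies in the convex hull of the points returned by the oracle.*

No bound on the size or conditioning of $K$ is needed. With a separation oracle, we pay an additive term for locating the body.

**Theorem 2** *Let $\varepsilon\in(0,1]$. Suppose that $K\subseteq RB$ for a known $R$, and that $K$ contains some ball of radius $r$. A deterministic algorithm finds a $(1+\varepsilon)d$-rounding of $K$ with $O(d\log(R/r)+\varepsilon^{-3}d\log^3(d/\varepsilon))$ calls to a separation oracle.*

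**Theorem 3** *Let $\varepsilon\in(0,1]$, and suppose that $rB\subseteq K\subseteq RB$ for known $r,R$. A randomized algorithm finds a $(1+\varepsilon)d$-rounding of $K$, with probability at least $2/3$, using $O(\varepsilon^{-3}d^2\log^4(dR/(\varepsilon r)))$ membership calls.*

We prove Theorems 1 and 2 by analyzing a game. If no algorithm succeeds within the budget, then an adversary has a strategy that defeats every sequence of queries. At each position, the answers it would give to all possible queries define an auxiliary convex body. This body has a rounding that is certified by one distribution on points and one on halfspaces. We sample a single point or halfspace and make the corresponding query.

The auxiliary body can change completely after that query. The main technical step, Lemma 12, shows that a nearly linear number of samples nevertheless certifies a weighted average of all the certificates. An average of certificates is again a certificate with the same ratio, so the adversary loses.

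The algorithm obtained in this way chooses its queries by backward induction. We do not obtain a polynomial running time. In Section 4 we show that, for fixed $\varepsilon$, the three bounds on the number of calls are optimal up to polylogarithmic factors.

### 1.1. Related Work

Up to logarithmic factors, the ratio $d^{3/2}$ of Grötschel et al. (1988) is the best published deterministic guarantee we know of for general bodies with polynomially many calls. Their algorithm runs in polynomial time. For an explicit list of points, Khachiyan (1996) achieves $(1+\varepsilon)d$. Xiong and Freund (2026) obtain ratios depending on the symmetry of the body, with algorithms for explicit polytopes.

With randomization, the ratio $(1+\varepsilon)d$ can be reached by sampling and moving to isotropic position (Kannan, Lovász and Simonovits, 1997). Liu, Peng, Stepin and Tang (2026) show that isotropic rounding needs $\tilde\Omega(d^3)$ membership calls. Theorem 3 shows that John's guarantee is cheaper by almost a factor $d$.

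The simplex of Paes Leme and Schneider (2020) and the barycentric spanners of Awerbuch and Kleinberg (2008) are found by local searches with $O(d^2\log d)$ optimization calls. Our Lemma 4 is a two-sided version of their exchange step.

Lemma 12 is a one-sided, adaptive version of sampling theorems for subspaces of $L_1$ (Bourgain, Lindenstrauss and Milman, 1989; Talagrand, 1990). We borrow the refinement of approximations one scale at a time from Bourgain et al. Our sampling probabilities are a form of online Lewis weights (Woodruff and Yasuda, 2023). Describing a hypothesis by the mistakes of an online learner is a technique of Ben-David, Pál and Shalev-Shwartz (2009). Removing randomness through a game argument follows Ben-David, Borodin, Karp, Tardos and Wigderson (1994).

## 2. Warm up: a polynomial ratio

**Notation** We write $\mathsf{Conv}$ for convex hull, $\mathsf{Vol}$ for volume, and $s_-=\max(-s,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $G\succ0$, let $\|y\|_G^2=y^\top Gy$. Put $n=d+1$. We identify an affine function $f$ with $(f(0),\nabla f)\in\mathbb{R}^n$ and write $\hat x=(1,x)$, so that $f(x)=\langle f,\hat x\rangle$.

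We first reduce to bodies that lie between two balls with polynomially related radii.

**Lemma 4** *With $O(d\log d)$ optimization calls, we can find affine coordinates in which $K\subseteq 4d^{5/2}B$ and the convex hull of the returned points contains $B$.*

**Proof** Querying $w$ and $-w$ gives two points whose difference $u$ maximizes $\langle w,\cdot\rangle$ on $K-K$. Put $v=w/\langle w,u\rangle$, so that $|\langle v,\cdot\rangle|\le1$ on $K-K$. We maintain $d\times d$ matrices $U,V$ whose columns are vectors of these two kinds. Hadamard's inequality gives $|\det(V^\top U)|\le d^{d/2}$.

To start, obtain $(u_i,v_i)$ from a nonzero $w$ orthogonal to $u_1,\dots,u_{i-1}$. Then $V^\top U$ is triangular with unit diagonal.

Suppose $Z=(V^\top U)^{-1}$ has an entry with $|Z_{ij}|>2$. Obtain $(u,v)$ from $w=U^{-\top}e_i$, and replace $u_i$ by $u$ and $v_j$ by $v$. This multiplies $\det U$ by $\langle w,u\rangle$ and $\det V$ by $Z_{ij}/\langle w,u\rangle$. So there are at most $\frac d2\log_2d$ exchanges.

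At the end, every $x\in K-K$ satisfies $\|U^{-1}x\|_\infty=\|ZV^\top x\|_\infty\le2d$. The Minkowski average of the $d$ segments defining $U$ has the form $c+\frac1{2d}U[-1,1]^d$, and it lies in the hull of the returned points. The coordinates $2dU^{-1}(x-c)$ have the required properties. ■

**Lemma 5** *In the setting of Theorem 2, $O(d\log(dR/r))$ separation calls suffice to find affine coordinates in which $B\subseteq K\subseteq20d^3B$.*

**Proof** Let $P$ be the hull of the accepted points. Let $Q$ be the intersection of $RB$ with the returned halfspaces, and let $g$ be its centroid. Put $Q^*=g+(Q-g)/d$ and $\theta=1/(10d^2)$.

While $P$ is empty, query $g$. After that, look for a direction in which the width of $P$ is at most $\theta\omega$, where $\omega$ is the width of $Q$ in that direction. If there is one, query a point $x\in Q^*$ such that $\mathsf{Conv}(P\cup\{x\})$ has width at least $\omega/(2d)$ in that direction. Such a point exists because $Q^*$ has width $\omega/d$. If there is no such direction, stop.

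Suppose $x=g+(q-g)/d$ is rejected, where $q\in Q$. The body $(1-1/d)Q+q/d\subseteq Q$ has centroid $x$ and volume at least $\mathsf{Vol}(Q)/4$. A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of it (Grünbaum, 1960). So $Q$ loses at least a $1/(4e)$ fraction of its volume. There are therefore $O(1+d\log(R/r))$ rejections.

Suppose $x$ is accepted and $P$ is nonempty. Let $s$ be the largest volume of a section of $P+\theta K$ orthogonal to the chosen direction. Before the update, $\mathsf{Vol}(P+\theta K)\le2\theta\omega s$. After it, two cones over that section give $\mathsf{Vol}(P+\theta K)\ge\omega s/(2d^2)$. So this volume at least doubles. It always lies between $\theta^d\mathsf{Vol}(K)$ and $2^d\mathsf{Vol}(K)$, so there are $O(d\log d)$ acceptances.

At the end, $K-K\subseteq10d^2(P-P)$. By John's theorem, we can choose coordinates with $B\subseteq P\subseteq dB$. Then $K$ contains $B$ and has diameter at most $20d^3$. ■

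## 3. Reaching John's ratio

Fix $\varepsilon\in(0,1]$ and put $D=80d^3$. It remains to handle bodies with $B\subseteq K\subseteq DB$. We use a game in which the answers are not required to be consistent with one another.

**Definition 6 (Rounding game)** *Initially $P=B$ and $Q=DB$. There are two versions of a round.*

- *Optimization: the learner picks a unit vector $w$, and the adversary picks $x_w\in DB$ with $\langle w,x_w\rangle\ge1$. Then $P$ becomes $\mathsf{Conv}(P\cup\{x_w\})$, and $Q$ is intersected with $\{x:\langle w,x\rangle\le\langle w,x_w\rangle\}$.*
- *Separation: the learner picks $x\in DB$. If the adversary accepts, $P$ becomes $\mathsf{Conv}(P\cup\{x\})$. Otherwise the adversary picks a nonconstant affine $f$ with $f\ge0$ on $B$ and $f(x)\le0$, and $Q$ is intersected with $\{f\ge0\}$.*

*The learner wins if, after $N$ rounds, there is an ellipsoid $E\subseteq P$ such that a translate of $(1+\varepsilon)dE$ contains $Q$.*

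Both $P$ and $Q$ always lie between $B$ and $DB$. If the answers come from an oracle for $K$, then also $P\subseteq K\subseteq Q$.

**Theorem 7** *In each version of the game, the learner has a deterministic winning strategy with $N=O(\varepsilon^{-3}d\log^3(d/\varepsilon))$.*

### 3.1. A certificate at each position

Fix a position, and fix an answer to every possible next query. Let $\mathcal A$ be the set of points that lie in $P$ after some single query. Let $\mathcal F$ be the set of affine functions $f$ with $f(0)=1$ that are nonnegative on $Q$ after some single query. We say that the query *certifies* the point or function. We have $\|\hat x\|\le2D$ for $x\in\mathcal A$ and $\|f\|\le2$ for $f\in\mathcal F$.

**Lemma 8** *There is a convex body $M\supseteq B$ such that $\operatorname{int}M\subseteq\mathsf{Conv}(\mathcal A)$, and every affine $g$ with $g(0)=1$ that is positive on $M$ lies in $\mathsf{Conv}(\mathcal F)$.*

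**Proof** In the optimization version, let $M$ be the closed convex hull of all the answers $x_w$. Its support function is at least $1$ on the sphere, so $M\supseteq B$. Its interior lies in the convex hull of the answers. A nonconstant $g$ that is positive on $M$ is certified by $w=-\nabla g/\|\nabla g\|$, since $g\ge g(x_w)>0$ on the resulting halfspace. The constant function $1$ is certified by any query.

In the separation version, let $M=\{x: f(x)\ge0\text{ for all }f\in\mathcal F\}$. Then $B\subseteq M\subseteq DB$. An interior point of $M$ cannot be rejected, because the rejecting function would be a positive multiple of a member of $\mathcal F$. If $g>0$ on $M$, then by compactness $g>0$ on a polytope defined by finitely many members of $\mathcal F$. By Farkas' lemma, $g$ is a nonnegative combination of these and of $1\in\mathcal F$. Evaluating at $0$ shows that the coefficients sum to one. ■

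We will round $M$ by an ellipsoid of inertia, which is stable under small changes of volume.

**Theorem 9 (Kannan, Lovász and Simonovits, 1995)** *Let the uniform distribution on a convex body $L\subset\mathbb{R}^d$ have mean $c_L$ and covariance $\Sigma$. Put $A_L=\sqrt{(d+2)/d}\,\Sigma^{1/2}$. Then*
$$c_L+A_LB\subseteq L\subseteq c_L+dA_LB.$$

**Lemma 10** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for $\eta\in(0,1/10]$, $\gamma=c_0\eta^2$, and every convex body $L$.*

1. *A closed halfspace containing at least a $1-\gamma$ fraction of $L$ contains $c_L+(1-\eta)A_LB$.*
2. *If $\mathsf{Vol}(\mathsf{Conv}(L\cup\{x\}))\le(1+\gamma)\mathsf{Vol}(L)$, then $(1-\eta)\|A_L^{-1}(x-c_L)\|\le d$.*

**Proof** Consider convex bodies $L'\subseteq L''$ with $\mathsf{Vol}(L')\ge(1-\gamma)\mathsf{Vol}(L'')$. Let $Y$ be an affine function of a uniform point of $L''$, with mean $0$ and variance $1$. Its law is log-concave, so $\mathbb{E}Y^4=O(1)$ by Borell's lemma. By Cauchy–Schwarz, conditioning on $L'$ changes its mean and variance by $O(\sqrt\gamma)$. Hence, for an absolute constant $C$,
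$$c_{L'}-c_{L''}\in C\sqrt\gamma\,A_{L''}B\qquad\text{and}\qquad(1-C\sqrt\gamma)A_{L''}B\subseteq A_{L'}B.$$
For the first claim, take $L''=L$, let $L'$ be its intersection with the halfspace, and apply Theorem 9 to $L'$. For the second, take $L'=L$ and $L''=\mathsf{Conv}(L\cup\{x\})$, and apply Theorem 9 to $L''$. Both claims follow when $c_0$ is small enough. ■

For the rest of the section, set
$$\eta=\frac{\varepsilon}{10},\qquad\gamma=c_0\eta^2,\qquad\beta=\eta\gamma,\qquad\delta=\frac{\beta}{4D},\qquad m=\lceil(16D/\delta)^2\rceil,\qquad\psi(s)=s_--\beta s.$$

**Lemma 11** *There are a point $c$, a matrix $A\succ0$, and distributions $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal F$, each with support of size at most $m$, such that*
$$\mathbb{E}_{x\sim\mu}\,\psi(f(x))\ge\gamma\big[(1-\eta)\|A\nabla f\|-(1+\eta)f(c)\big]-\delta\|f\|\quad\text{for all affine }f,\tag{1}$$
$$\mathbb{E}_{f\sim\nu}\,\psi(f(x))\ge\gamma\Big[\frac{1-\eta}{d}\|A^{-1}(x-c)\|-(1+\eta)\Big]-\delta\|\hat x\|\quad\text{for all }x\in\mathbb{R}^d.\tag{2}$$

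**Proof** Take $M$ from Lemma 8 and put $\xi=\delta/2$. Choose a polytope $L$ with $L\subseteq\operatorname{int}M$ and $M\subseteq\operatorname{int}((1+\xi)L)$. Let $c=c_L$ and $A=A_L$.

*Points.* Let $x$ be uniform in $L$. The first part of Lemma 10 implies that $f(x)\le f(c)-(1-\eta)\|A\nabla f\|$ with probability at least $\gamma$. Therefore
$$\mathbb{E}f(x)_-\ge\gamma\big[(1-\eta)\|A\nabla f\|-f(c)\big].$$
The polytope $L$ lies in the hull of a finite subset of $\mathcal A$. Replace $x$ by a random point of that subset with conditional mean $x$, for example by using a triangulation. This preserves $\mathbb{E}f(x)=f(c)$, and by Jensen's inequality it does not decrease $\mathbb{E}f(x)_-$. Subtracting $\beta f(c)$ gives (1) without its error term.

*Halfspaces.* Write the facet inequalities of $L$ as $g_i\ge0$, with $g_i(0)=1$. Since $B\subseteq(1+\xi)L$, we have $\|\nabla g_i\|\le1+\xi$. Let $\pi_i$ be the fraction of $L$ occupied by the cone with apex $0$ over facet $i$. The cone with apex $x$ over that facet has volume $\pi_i|g_i(x)|\mathsf{Vol}(L)$.

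For $x\in L$ these cones tile $L$, so $\sum_i\pi_ig_i$ is the constant function $1$. For general $x$, the cones with $g_i(x)<0$ tile the part of $\mathsf{Conv}(L\cup\{x\})$ outside $L$. Thus
$$\phi(x):=\sum_i\pi_i\,g_i(x)_-=\frac{\mathsf{Vol}(\mathsf{Conv}(L\cup\{x\}))}{\mathsf{Vol}(L)}-1.$$
Put $q(x)=(1-\eta)\|A^{-1}(x-c)\|/d$. By the second part of Lemma 10, $\phi>\gamma$ wherever $q>1$. As $\phi$ is convex and $\phi(c)=0$, it follows that $\phi\ge\gamma q$ wherever $q>1$. Hence $\phi\ge\gamma(q-1)$ everywhere.

The functions $\tilde g_i(x)=g_i(x/(1+\xi))$ are positive on $M$, so they lie in $\mathsf{Conv}(\mathcal F)$. They satisfy $\sum_i\pi_i\tilde g_i=1$ and $|\tilde g_i(x)-g_i(x)|\le\xi\|x\|$. Draw $i$ with probability $\pi_i$, and then draw $f\in\mathcal F$ with mean $\tilde g_i$. We get $\mathbb{E}f(x)=1$ and $\mathbb{E}f(x)_-\ge\phi(x)-\xi\|x\|$. This gives (2) with error term $\frac\delta2\|\hat x\|$.

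*Support size.* Let $a,a_1,\dots,a_m$ be independent copies of a random vector of norm at most $2D$, and let $\sigma_i$ be independent random signs. The function $\psi$ is $2$-Lipschitz. Symmetrization and the contraction inequality give
$$\mathbb{E}\sup_{\|y\|\le1}\Big(\mathbb{E}\psi(\langle a,y\rangle)-\frac1m\sum_i\psi(\langle a_i,y\rangle)\Big)\le\frac4m\,\mathbb{E}\Big\|\sum_i\sigma_ia_i\Big\|\le\frac{8D}{\sqrt m}\le\frac\delta2.$$
Since $\psi$ is positively homogeneous, each of our two distributions can be replaced by a suitable sample of size $m$, at an extra error of $\frac\delta2\|y\|$. ■

### 3.2. Sampling from changing distributions

We can use only one sample from each certificate, and the next certificate may depend on that sample. The following lemma handles this dependence. It says that a vector satisfying all sampled inequalities approximately satisfies the distributions they came from.

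Given $N$, put
$$J=\lceil\log_2(6N/\beta)\rceil,\qquad W=2^J,\qquad\ell=\ln\big(2JN(m+1)+1\big),\qquad\tau=\frac{\beta}{384J\ell}.$$

**Lemma 12** *For $t=1,\dots,N$, let $p_t$ be a distribution on at most $m+1$ vectors of $\mathbb{R}^n$, determined by the history before time $t$. Let $a_t$ have conditional law $p_t$, and write $\mathbb{E}_t$ for expectation over $a\sim p_t$. Set $G_0=I$ and $G_t=G_{t-1}+\mathbb{E}_t\,aa^\top$. Suppose that always*
$$a^\top G_{t-1}^{-1}a\le\tau\quad\text{for all }a\in\operatorname{supp}p_t.$$
*Then, with probability at least $3/4$, every $y\in\mathbb{R}^n$ with $\langle a_t,y\rangle\ge0$ for all $t$ satisfies*
$$\sum_{t=1}^N\mathbb{E}_t\,\psi(\langle a,y\rangle)\le W\|y\|.$$

**Proof** We define a family of predictors indexed by lists. We show that any counterexample $y$ yields a short list whose predictor marks a large probability mass that the samples all miss. A union bound over lists then finishes the proof.

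*The predictors.* Order each support by a fixed rule. An *instruction* consists of a level $i\le J$, a time $t\le N$, an index into $\operatorname{supp}p_t$, and a sign. There are at most $2JN(m+1)$ instructions. A list of instructions defines functions $s^i_t$ on $\operatorname{supp}p_t$ as follows.

Set $s^0_t=0$. Each level $i\ge1$ keeps a vector $z^i$, initially $0$, and uses the tolerance $h_i=2^{-i-1}$. At time $t$, the levels take the following steps in increasing order of $i$.

1. For each listed instruction with level $i$ and time $t$, add $\pm(h_i/\tau)G_{t-1}^{-1}a$ to $z^i$, using the specified vector $a$ and sign. Ignore indices that are out of range.
2. Let $s^i_t(a)$ be the point of $[\langle a,z^i\rangle-h_i,\ \langle a,z^i\rangle+h_i]$ closest to $0$.
3. Replace $z^i$ by the minimizer over $z$ of $\|z-z^i\|_{G_{t-1}}^2+\mathbb{E}_t\big(\langle a,z\rangle-s^{i-1}_t(a)\big)^2$.

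For a fixed list, $s^i_t$ is determined before $a_t$ is drawn. The empty list gives $s^i_t=0$ for all $i,t$.

*Every vector has a short list.* Fix an outcome of the process and a vector $y\neq0$, and write $v(a)=\langle a,y\rangle$. Scale $y$ so that
$$W\|y\|+\sum_t\mathbb{E}_t|v|=1.\tag{3}$$
Let $u$ be the maximum of $|v|$ over all the supports. By Cauchy–Schwarz, $u^2\le\tau\|y\|_{G_N}^2\le\tau(1+u)$. Hence $u\le1$.

We claim that there is a list with at most $16\tau2^i$ instructions at each level $i$ such that
$$s^i_t(a)\text{ lies between }0\text{ and }v(a),\qquad|s^i_t(a)-v(a)|\le2^{-i},\tag{4}$$
for all $0\le i\le J$, all $t$ and all $a\in\operatorname{supp}p_t$. This holds for $i=0$. Suppose it holds at level $i-1$. Then (3) gives
$$\sum_t\mathbb{E}_t(v-s^{i-1}_t)^2\le2^{1-i}\sum_t\mathbb{E}_t|v|\le2^{1-i}.$$

At level $i$ and time $t$, keep adding instructions as long as some $a\in\operatorname{supp}p_t$ has $|\langle a,y-z^i\rangle|>h_i$. Use that $a$ and the sign of $\langle a,y-z^i\rangle$. Each such instruction decreases the potential $\|y-z^i\|_{G_{t-1}}^2$ by at least $2h_i^2/\tau-h_i^2/\tau=h_i^2/\tau$. When no such $a$ remains, the interval in step 2 contains $v(a)$, which gives (4).

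The objective in step 3 is nonnegative and has quadratic part $G_t$. Its value at $y$ is therefore at least the squared $G_t$-distance from $y$ to its minimizer. So step 3, including the change from $G_{t-1}$ to $G_t$, raises the potential by at most $\mathbb{E}_t(v-s^{i-1}_t)^2$. The potential starts at $\|y\|^2\le W^{-2}\le2^{1-i}$. The number of instructions at level $i$ is thus at most $2\cdot2^{1-i}\tau/h_i^2=16\tau2^i$, as claimed.

In particular, the functions $s^j_t$ are specified by at most $k_j=32\tau2^j$ instructions.

*A counterexample marks a large mass.* Suppose that $y$, scaled as in (3), violates the conclusion. Let $S=\sum_t\mathbb{E}_tv_-$. Since $v=|v|-2v_-$, we have
$$S>W\|y\|+\beta\sum_t\mathbb{E}_tv\ge\beta(1-2S),$$
so $S>\beta/3$. As $|v|\le1$,
$$v_-\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1[v<-2^{-j}].$$
Also $N2^{-J}\le\beta/6$. Hence some $j\le J$ satisfies
$$\sum_tp_t(v<-2^{-j})\ge\frac{\beta2^j}{6J}=2\ell k_j.$$
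Let $H_t=\{a:s^j_t(a)<0\}$. By (4), $H_t$ contains $\{v<-2^{-j}\}$ and is contained in $\{v<0\}$. Therefore
$$\sum_tp_t(H_t)\ge2\ell k_j\qquad\text{and}\qquad a_t\notin H_t\text{ for all }t.\tag{5}$$
The instructions of levels at most $j$ cannot form the empty list, so $k_j\ge1$.

*The union bound.* Fix $j$ and a list. Since $(1-q)e^q\le1$, the process
$$\mathbf 1[a_s\notin H_s\text{ for all }s\le t]\cdot\exp\Big(\sum_{s\le t}p_s(H_s)\Big)$$
is a supermartingale starting at $1$. So (5) has probability at most $e^{-2\ell k_j}$. There are at most $e^{\ell k_j}$ lists of length at most $k_j$. Summing over these, and over the $j$ with $k_j\ge1$, bounds the failure probability by $Je^{-\ell}\le1/4$. ■

### 3.3. Combining the certificates

We need to turn an average of ellipsoids into one ellipsoid, with no loss on either side. The ellipsoid we use is their Wasserstein barycenter (Agueh and Carlier, 2011). We give a direct proof of the property we need.

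**Lemma 13** *Let $A_t$ be invertible $d\times d$ matrices, let $c_t\in\mathbb{R}^d$, and let $\alpha_t>0$ sum to one, for $t=1,\dots,N$. There are an invertible $A$ and a point $b$ such that $AB\subseteq\sum_t\alpha_tA_tB$ and*
$$\|A^{-1}(x-b)\|\le\sum_t\alpha_t\|A_t^{-1}(x-c_t)\|\quad\text{for all }x.$$

**Proof** Let $A$ maximize $|\det|$ over the compact convex set $\mathcal M=\{\sum_t\alpha_tA_tO_t:\|O_t\|\le1\}$. It is invertible, and it satisfies the first claim. After a linear change of coordinates we may assume that $A=I$.

Differentiating the determinant at $I$ gives $\operatorname{tr}Z\le d$ for all $Z\in\mathcal M$. So in the representation $I=\sum_t\alpha_tA_tO_t$, each $O_t$ maximizes $\operatorname{tr}(A_tO_t)$. By polar decomposition, $A_tO_t=S_t$, where $S_t=(A_tA_t^\top)^{1/2}$. Thus $\sum_t\alpha_tS_t=I$.

Since $S_t+S_t^{-1}\succeq2I$, the matrix $T=\sum_t\alpha_tS_t^{-1}$ satisfies $T\succeq I$. With $b=T^{-1}\sum_t\alpha_tS_t^{-1}c_t$, we get
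$$\|x-b\|\le\|T(x-b)\|\le\sum_t\alpha_t\|S_t^{-1}(x-c_t)\|=\sum_t\alpha_t\|A_t^{-1}(x-c_t)\|.\qquad■$$

**Proof of Theorem 7** Choose $N$ so that
$$N\ge\frac{16n}{\tau}\ln(1+2DW/\delta).\tag{6}$$
Each of $J$, $\ell$ and the logarithm in (6) is $O(\log(Nd/\varepsilon))$, and $\beta=\Theta(\varepsilon^3)$. So (6) holds for some $N=O(\varepsilon^{-3}d\log^3(d/\varepsilon))$.

Suppose the learner has no winning strategy. By backward induction on the $N$ rounds, the adversary then has a strategy that wins against every sequence of queries. Fix this strategy. We construct a random sequence of queries that defeats it with positive probability. Each random choice has finitely many outcomes.

*The queries.* At time $t$, the strategy specifies an answer to every query, so Lemma 11 supplies $c_t,A_t,\mu_t,\nu_t$. Let $\mu^1_t$ be the law of $\hat x$ for $x\sim\mu_t$, and let $\mu^2_t=\nu_t$. We keep two matrices $G^1,G^2$, initially $I$. For $k\in\{1,2\}$, define
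$$\sigma^k(a)=\|a\|_{(G^k_{t-1})^{-1}},\qquad\bar\sigma^k=\mathbb{E}_{\mu^k_t}\sigma^k(a),\qquad\lambda_t=\frac{\sqrt\tau}{\max(\bar\sigma^1,\bar\sigma^2)}.$$
Pick $k$ by a fair coin. Draw $a$ with probability $\mu^k_t(a)\sigma^k(a)/\bar\sigma^k$, and make a query that certifies the corresponding point or function. Set $a^k_t=\lambda_t\bar\sigma^ka/\sigma^k(a)$ and $a^{3-k}_t=0$.

For each $k$, let $p^k_t$ be the law of $a^k_t$ given the history before the coin toss, and put $G^k_t=G^k_{t-1}+\mathbb{E}_{p^k_t}aa^\top$. Both processes satisfy the hypothesis of Lemma 12. Moreover, for every function $\varphi$ that is positively homogeneous of degree one,
$$\mathbb{E}_{p^k_t}\varphi(a)=\frac{\lambda_t}2\,\mathbb{E}_{\mu^k_t}\varphi(a).\tag{7}$$

*The total weight is large.* Let $\Lambda=\sum_t\lambda_t$. At each time, the index $k$ with the larger $\bar\sigma^k$ satisfies
$$\operatorname{tr}\big((G^k_{t-1})^{-1}(G^k_t-G^k_{t-1})\big)=\tau/2.$$
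So $\det G^1\det G^2$ grows by a factor of at least $1+\tau/2$ in every round. One of the two final matrices, say $G=G^k_N$, therefore has $\|G\|\ge(1+\tau/2)^{N/(2n)}$.

Every vector in the support of $p^k_t$ has norm at most $\|G\|^{1/2}$. By (7), its expected norm is at most $D\lambda_t$. Hence $\|G\|\le1+\|G\|^{1/2}D\Lambda$, and so
$$1+D\Lambda\ge\|G\|^{1/2}\ge e^{\tau N/(16n)}.$$
By (6), $\Lambda\ge2W/\delta$.

*The ellipsoid.* With probability at least $1/2$, the conclusion of Lemma 12 holds for both processes. Fix such an outcome, and put $\alpha_t=\lambda_t/\Lambda$. By (7), whenever $\langle a^k_t,y\rangle\ge0$ for all $t$,
$$\sum_t\alpha_t\,\mathbb{E}_{\mu^k_t}\psi(\langle a,y\rangle)\le\frac{2W}{\Lambda}\|y\|\le\delta\|y\|.\tag{8}$$

Let $f$ be an affine function that is nonnegative on the final $P$. Then (8) applies with $k=1$ and $y=f$. Since $B\subseteq P$, we have $\|f\|\le2f(0)$, and so $2\delta\|f\|/\gamma\le\eta f(0)$. Combining (1) and (8) gives
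$$(1-\eta)\sum_t\alpha_t\|A_t\nabla f\|\le(1+\eta)\sum_t\alpha_tf(c_t)+\eta f(0)=(1+2\eta)f(c^*),$$
where $c^*=\frac{1+\eta}{1+2\eta}\sum_t\alpha_tc_t$. Put $\kappa=(1-\eta)/(1+2\eta)$. The inequality says that $f$ is nonnegative on $c^*+\kappa\sum_t\alpha_tA_tB$. As this holds for every such $f$,
$$c^*+\kappa\sum_t\alpha_tA_tB\subseteq P.$$

Now let $x$ lie in the final $Q$. Then (8) applies with $k=2$ and $y=\hat x$. Since $\|\hat x\|\le2D$, we have $2\delta\|\hat x\|/\gamma\le\eta$. Combining (2) and (8) gives
$$\sum_t\alpha_t\|A_t^{-1}(x-c_t)\|\le d/\kappa.$$

Lemma 13 now provides $A$ and $b$ with $c^*+\kappa AB\subseteq P$ and $Q\subseteq b+(d/\kappa)AB$. The ratio is $d/\kappa^2\le(1+10\eta)d=(1+\varepsilon)d$. So the learner wins this play, a contradiction. ■

**Proof of Theorems 1 and 2** Apply Lemma 4 or Lemma 5, and then play the strategy of Theorem 7 against the oracle. The oracle's answers are legal moves and $P\subseteq K\subseteq Q$, so the winning ellipsoid is a $(1+\varepsilon)d$-rounding. In the optimization case, $P$ lies in the hull of the returned points by Lemma 4. ■

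**Proof of Theorem 3** Scale so that $R=1$. Lee, Sidford and Vempala (2018) show that $O(d\log(d/(r\zeta)))$ membership calls implement the following oracle with failure probability at most $\zeta$. Given $y$, it either asserts that $y\in K+\zeta B$, or returns a unit vector $w$ such that $\langle w,x\rangle\le\langle w,y\rangle+\zeta$ whenever $x+\zeta B\subseteq K$.

Put $K^+=(1+\zeta/r)K$ and $K^-=(1-2\zeta/r)K$. Accepted points lie in $K^+$, and the halfspace $\{x:\langle w,x\rangle\le\langle w,y\rangle\}$ contains $K^-$. Take $\zeta=(\varepsilon r/d)^C$ for a large constant $C$. Then $K^+=(1+\xi)K^-$ with $\xi\le\varepsilon/(40d^3)$. With probability at least $2/3$, no call within the budget of Theorem 2 fails. We stop if this budget is exceeded.

Run the procedure of Lemma 5. Its analysis applies with the potential $\mathsf{Vol}(P+\theta K^-)$. It ends with coordinates in which $B\subseteq K^+$ and $K^-$ has diameter at most $20d^3$. Every point of $K^+$ is then within $20d^3\xi\le1/2$ of $K^-$, so
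$$\tfrac12B\subseteq K^-\subseteq K^+\subseteq40d^3B.$$
After scaling by $2$, all further answers are legal moves in the rounding game. Theorem 7, with $\varepsilon/2$ in place of $\varepsilon$, gives $E\subseteq K^+$ such that a translate of $(1+\varepsilon/2)dE$ contains $K^-$. In the original coordinates, $E/(1+\xi)$ is a rounding of $K$ with ratio $(1+\xi)^2(1+\varepsilon/2)d\le(1+\varepsilon)d$. ■

## 4. Lower bounds

The simplex shows that no ratio below $d$ can be guaranteed. Standard adversary and counting arguments show that the numbers of calls are also nearly optimal.

**Lemma 14** *A deterministic algorithm that guarantees any finite ratio needs at least $d$ optimization calls. In the setting of Theorem 2, it needs at least $d\lfloor\log_2(R/(r\sqrt d))\rfloor$ separation calls.*

**Proof** Answer optimization queries as the ball $B$ would. After fewer than $d$ queries, some unit vector $u$ is orthogonal to all of them. The answers are then also valid for $\mathsf{Conv}(B\cup\{tu\})$, for every $t$. No ellipsoid rounds all these bodies with a fixed ratio.

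For separation, start with the box $[-R/\sqrt d,R/\sqrt d]^d$. At each query, bisect the current box along the next coordinate in cyclic order. Keep a half whose interior does not contain the query and which the bisecting hyperplane weakly separates from it. Before the stated number of calls, the box can still be split into two halves that each contain a ball of radius $r$. Both halves are consistent with the answers, and no ellipsoid lies in both. ■

**Lemma 15** *There is an absolute constant $C$ such that, in the setting of Theorem 3 with $R/r\ge Cd$, finding a $2d$-rounding with probability $2/3$ requires $\Omega(d^2)$ membership calls.*

**Proof** For an absolute constant $c>0$, there are $2^{\Omega(d^2)}$ subspaces of dimension $\lfloor d/2\rfloor$ whose orthogonal projections are pairwise at spectral distance at least $c$ (Szarek, 1982). For each such subspace $F$, let $K_F=\mathsf{Conv}(rB\cup(RB\cap F))$.

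Suppose one ellipsoid is a $2d$-rounding of both $K_F$ and $K_{F'}$, with $F\ne F'$. By symmetry of these bodies, $K_F\subseteq2dK_{F'}$. But $K_F$ has a point at distance at least $cR$ from $F'$, while all of $2dK_{F'}$ is within $2dr$ of $F'$. This is impossible when $C>2/c$.

So each output is correct for at most one of these bodies. For fixed random bits, an algorithm making $k$ calls has at most $2^k$ outputs. Its success probability on a uniformly random $K_F$ is therefore at most $2^{k-\Omega(d^2)}$. ■

## 5. Open Problems

Our results determine the number of oracle calls needed for John's theorem, for fixed $\varepsilon$, up to polylogarithmic factors. They give no useful bound on running time, since the strategy in Theorem 7 comes from solving a game.

**Question 1** *Can an $O(d)$-rounding be found with $\tilde O(d)$ optimization calls and polynomial additional time, even by a randomized algorithm?*

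Our bound has three logarithmic factors. They come from the number of scales, the length of an instruction, and the growth of the weights needed to overcome the initial matrix $G_0$.

**Question 2** *Do $O(d)$ optimization calls suffice for an $O(d)$-rounding? What is the right dependence on $\varepsilon$?*

Lemma 13 may give the inner and outer ellipsoids different centers. Moving them to a common center costs up to a factor two.

**Question 3** *Can the ratio $(1+\varepsilon)d$ be achieved by concentric ellipsoids with a nearly linear number of calls?*
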